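# Rank-based Model Averaging of Spurious Regressions for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual outcome can be estimated by averaging many small regressions on control units. When the outcomes trend, each regression may be too small to cointegrate and is then spurious. We ask whether a convex average of spurious regressions can estimate the average treatment effect (ATE) consistently. In a factor model with a drift and at least two stochastic trends, the answer depends on how the candidates are fitted. With least squares fits, no choice of weights is consistent. With Wilcoxon rank fits on disjoint sets of controls, there is an observable event on which the average cointegrates and the ATE estimator is root-$T$ consistent. Off this event the estimator diverges. With $S$ candidates, $K$ factors and symmetrically scattered loadings, the probability of the event tends to exactly $\Pr\{\mathrm{Bin}(S-1,1/2)\ge K\}$. The separation holds even for Gaussian data. It comes from a general position property of the rank slopes of Brownian paths.

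## 1 Introduction

We study the effect of an intervention on one unit of a panel whose outcomes grow over time. Following Abadie and Gardeazabal (2003) and Hsiao, Ching and Wan (2012), the untreated outcome of that unit is predicted from the outcomes of control units.

For trending data this approach relies on cointegration. Bai, Li and Ouyang (2014) and Li (2020) treat the cointegrated case. Without cointegration the regression is spurious (Granger and Newbold, 1974; Phillips, 1986), and Masini and Medeiros (2022) showed that the estimated effect diverges. Shi, Xi and Xie (2025) address this by filtering out the trends. These papers concern a single fitted model.

Model averaging combines several fits with nonnegative weights that sum to one (Hansen, 2007), and Gao, Long and Wang (2015) applied it to the ATE. Ando and Li (2014) built candidates from disjoint groups of regressors. Cui and Yang (2026) analyze the gains of non-nested least squares averaging. Recently, Lv and Li (2026) proposed to divide the controls into small disjoint groups, fit each group by rank regression, and take a convex average. Their theory assumes stationarity. Their application, however, averages eight regressions of one GDP series on two others. If GDP is driven by three generically loaded trending factors, all eight are spurious.

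Can an average of spurious regressions be free of trends? There is reason to expect that it cannot. Averages of calibrated forecasts are too close to the marginal mean (Ranjan and Gneiting, 2010; Satopää and Ungar, 2015), and least squares fits have the same defect. The rank loss, however, is a non-Euclidean norm. In dimension three or more, projections in such norms are in general nonlinear (Kakutani, 1939), so the least squares argument does not apply.

We make three contributions. First, we show that no convex average of spurious least squares fits is consistent for the ATE. Second, we prove a dichotomy for rank fits: their average is either root-$T$ consistent or divergent, and the pre-treatment data reveal which. Third, we compute the probability of the consistent case, including for groups formed by Kendall's rank correlation. We know of no earlier result in which a convex average of spurious regressions cointegrates. All proofs are in the Supplementary Material below.

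## 2 Methodology

### 2.1 Notation

There are $N$ units, with $N$ fixed, and $T=T_1+T_2$ periods. Unit 1 is treated after period $T_1$, and the other units are never treated. We observe $Y_{it}=Y_{it}(0)$, except that $Y_{1t}=Y_{1t}(0)+\Delta_{1t}$ for $t>T_1$. The target is $\Delta_1=\mathbb E(\Delta_{1t})$.

Let $X_t=(Y_{2t},\dots,Y_{Nt})^\top$ and $e_t(\beta)=Y_{1t}(0)-X_t^\top\beta$. A slope vector $\beta$ gives the estimator
$$
\hat\Delta_1(\beta)=\frac1{T_2}\sum_{t>T_1}(Y_{1t}-X_t^\top\beta)-\frac1{T_1}\sum_{t\le T_1}(Y_{1t}-X_t^\top\beta).
$$
We say that $R=O_p(a)$ *on* an event $\mathcal E$ if $R\,1_{\mathcal E}=O_p(a)$. We say that $R$ has *exact order* $a$ if $R/a$ and $a/R$ are both $O_p(1)$.

### 2.2 Model set-up

The untreated outcomes follow a model with $K=d+1$ factors:
$$
Y_{it}(0)=a_i+g_i(\tau_t-z_i^\top\xi_t)+u_{it},\qquad g_i\ne0,\quad z_1=0. \tag{1}
$$
Here $\tau_t$ is the trend of the treated unit and has unit drift. The vector $\xi_t\in\mathbb R^d$ holds driftless stochastic trends, and $z_j$ measures how control $j$ differs from the treated unit.

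Any model whose factors form a nondegenerate random walk with drift takes this form, provided every unit has nonzero drift. Our estimators are equivariant under rescaling of each series, so we set $g_i=1$.

### 2.3 Least squares and rank-based model averaging

Candidate $s$ uses the controls in a set $\mathcal A_s\subseteq\{2,\dots,N\}$ of size $p_s\ge1$, for $s=1,\dots,S$. Let $\tilde\beta^{(s)}$ be its pre-treatment least squares slope, fitted with an intercept and padded with zeros. Let $\hat\beta^{(s)}$ minimize the rank loss (Jaeckel, 1972)
$$
\mathcal L(\beta)=T_1^{-2}\sum_{t,t'\le T_1}|e_t(\beta)-e_{t'}(\beta)|
$$
over vectors supported on $\mathcal A_s$. With $\mathcal W$ the unit simplex in $\mathbb R^S$, the rank-based average is
$$
\hat w\in\arg\min_{w\in\mathcal W}\mathcal L\Big(\sum_sw_s\hat\beta^{(s)}\Big),\qquad \hat\beta=\sum_s\hat w_s\hat\beta^{(s)} .
$$
We also define the observable event
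$$
\mathcal E=\{\mathcal L(\hat\beta)\le T_1^{1/4}\}.
$$

**Remark 1.** This simplifies the estimator of Lv and Li (2026) in three ways. It has no leverage weights. It computes $\hat w$ from the final slopes rather than from growing-window slopes. It also fits one intercept after averaging, rather than one median per candidate. Our proof uses the last two changes, because trends must cancel exactly. We make no claim about the unmodified estimator.

## 3 Theoretical results

We use the following conditions.

**(C1)** The increments of $(\tau_t,\xi_t)$ are stationary and strongly mixing with mean $(1,0)$, and $(\tau_0,\xi_0)=0$. Moreover, $T_1^{-1/2}\xi_{\lfloor T_1r\rfloor}\Rightarrow W(r)$, a standard Brownian motion in $\mathbb R^d$.

**(C2)** The vectors $u_t=(u_{1t},\dots,u_{Nt})^\top$ are i.i.d. with finite variance and are independent of the factors.

**(C3)** $T_2/T_1\to\phi^2\in(0,\infty)$, and $T_2^{-1}\sum_{t>T_1}\Delta_{1t}=\Delta_1+O_p(T_2^{-1/2})$.

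**(C4)** For each $s$, the vectors $z_j$, $j\in\mathcal A_s$, are linearly independent.

Condition (C2) allows cross-sectional dependence and requires neither symmetry nor a density. Condition (C4) says that the treated unit and the controls in $\mathcal A_s$ have linearly independent loadings, so every candidate is spurious. It holds for almost all loadings when every $p_s\le d$.

### 3.1 Asymptotic properties when the candidates are fitted by least squares

**Theorem 1.** *Suppose (C1)–(C4) hold. Let $w\in\mathcal W$ be any function of the pre-treatment data. Then*
$$
\lim_{\epsilon\downarrow0}\limsup_{T_1\to\infty}\Pr\Big\{\Big|\hat\Delta_1\Big(\sum_sw_s\tilde\beta^{(s)}\Big)-\Delta_1\Big|\le\epsilon\Big\}=0 .
$$

**Remark 2.** The candidates may overlap, and $S$ may be any fixed number. The theorem covers equal, Mallows, cross-validated and information-criterion weights. It also shows that there is no event of non-vanishing probability on which the estimator is consistent.

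### 3.2 Asymptotic properties when the candidates are fitted by ranks

The trend left in the residual $e_t(\beta)$ is described by
$$
v(\beta)=\Big(\sqrt{T_1}\big(1-\textstyle\sum_j\beta_j\big),\ \sum_j\beta_jz_j\Big)\in\mathbb R^K .
$$
The residual is free of trends exactly when $v(\beta)=0$. Put $\Gamma(r)=(r,W(r))$ and define the random norm
$$
G(v)=\int_0^1\!\!\int_0^1\big|v^\top\{\Gamma(r)-\Gamma(q)\}\big|\,dq\,dr .
$$
Let $F_s$ be the affine hull of $\{z_j:j\in\mathcal A_s\}$.

**Proposition 1.** *Under (C1), (C2) and (C4), $G$ almost surely has a unique minimizer $V_s$ on $\mathbb R\times F_s$. Moreover, $\hat\beta^{(s)}=O_p(1)$, and $v(\hat\beta^{(s)})\Rightarrow V_s$ jointly in $s$.*

**Proposition 2.** *Let $d\ge2$, and let the sets $\mathcal A_s$ be disjoint with $p_s\le d$. For Lebesgue almost every $(z_2,\dots,z_N)$, almost surely, any $\min(S,K)$ of the vectors $V_1,\dots,V_S$ are linearly independent.*

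**Theorem 2.** *Suppose (C1)–(C3) and the assumptions of Proposition 2 hold. For Lebesgue almost every $(z_2,\dots,z_N)$:*

1. *$\Pr(\mathcal E)\to\Pr(0\in\operatorname{conv}\{V_1,\dots,V_S\})$.*
2. *On $\mathcal E$, we have $\hat\Delta_1(\hat\beta)-\Delta_1=O_p(T_2^{-1/2})$. Also, uniformly in $t\le T$,*
$$
e_t(\hat\beta)=a_1+u_{1t}-\sum_j\hat\beta_j(a_j+u_{jt})+O_p(T_1^{-1/2}).
$$
3. *On the complement of $\mathcal E$, $\hat\Delta_1(\hat\beta)-\Delta_1$ has exact order $T_1^{1/2}$.*

**Theorem 3.** *In the setting of Theorem 2, let $z_2,\dots,z_N$ be independent random vectors with densities, independent of the factors and errors.*

1. *If each density is symmetric about zero, then*
$$
\Pr(\mathcal E)\to 2^{-(S-1)}\sum_{k=K}^{S-1}\binom{S-1}{k}. \tag{2}
$$
2. *If the $z_j$ share an arbitrary density $\varphi$, put $\alpha=\int\min\{\varphi(z),\varphi(-z)\}\,dz$. Then*
$$
1-\lim\Pr(\mathcal E)\le\Pr\{\mathrm{Bin}(S,\alpha^d/2)\le K\}.
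$$

**Remark 3.** The limit (2) does not depend on the densities, the error law or the group sizes. It is positive exactly when $S\ge K+1$. For $K=3$ it equals $99/128$ with eight candidates and exceeds $0.996$ with sixteen.

Part 2 shows that the failure probability decays exponentially in $S$ whenever $\alpha>0$. Suppose, for example, that the treated unit is drawn like the controls, so that $z_j=\zeta_1-\zeta_j$ for i.i.d. vectors $\zeta_i$ with a density. Given $\zeta_1$, the Lebesgue density theorem gives $\alpha>0$ almost surely. The limiting probability of $\mathcal E$ therefore tends to one as $S$ grows.

**Remark 4.** The first coordinate of $V_s$ is minus the rank slope, against time, of a projection of $W$. The least squares slope is linear in the path, so the least squares analogues of the $V_s$ all lie in one hyperplane. At the next order, the normal equations push them all to the same side of it. Proposition 2 says that the rank slope obeys no such linear relation.

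For $d=1$ the $V_s$ lie on a line, so this mechanism needs at least three factors.

## 4 Implementation details

Both steps of the rank-based average are linear programs. Theorem 2 remains true if $T_1^{1/4}$ is replaced by any threshold that tends to infinity and is $o(T_1^{1/2})$. Since there are finitely many groupings, parts 2 and 3 also hold when the groups are chosen from the pre-treatment data.

Lv and Li (2026) discard controls that fail Kendall's test against the treated unit. They sort the rest by $p$-value and cut the list into consecutive groups. For Gaussian data, formula (2) survives this step.

**Corollary 1.** *In the setting of Theorem 3(1), let $\tau_t$ and $\xi_t$ be independent Gaussian random walks, and let the $u_{it}$ be i.i.d. $\mathcal N(0,\sigma_u^2)$ with $\sigma_u>0$. Form the groups by the Kendall rule, with prescribed sizes $p_s\le d$. Then (2) holds.*

**Remark 5.** A single regression on $K$ or more controls generically cointegrates, so rank averaging is not the only route to consistency. Our results describe what convex averaging of small models can achieve. They are asymptotic, and they do not provide a confidence interval on $\mathcal E$.

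## Supplementary Material

Write $n=T_1$, $x_t=(\tau_t/n,\ \xi_t/\sqrt n)$ and $\theta(\beta)=(1,-\beta)$. Model (1) gives
$$
e_t(\beta)=a_1-\sum_j\beta_ja_j+\sqrt n\,v(\beta)^\top x_t+\theta(\beta)^\top u_t. \tag{3}
$$
The maps $v$ and $\theta$ are affine, so they commute with convex averaging.

By (C1) and the ergodic theorem, $x_{\lfloor nr\rfloor}\Rightarrow\Gamma(r)$. Using Skorokhod's representation, we may assume that this convergence is almost sure and uniform on compact intervals, with the errors independent of the factor paths. The letter $C$ denotes a finite constant that may change.

### S1 Proof of Proposition 1

Let $\Theta=\{(q,r):0\le q<r\le1\}$. For $y\in C[0,1]$, put $\sigma_y(q,r)=\{y(r)-y(q)\}/(r-q)$. The *rank slope* of $y$ is
$$
m(y)=\arg\min_a\int_\Theta(r-q)\,|\sigma_y-a|\,dq\,dr,
$$
that is, the median of $\sigma_y$ under the weight $r-q$. This median is unique, because $\sigma_y$ is continuous on the connected set $\Theta$. Hence $m$ is continuous on $C[0,1]$, and $m(\lambda y)=\lambda m(y)$ for all real $\lambda$.

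For fixed $c$, the function $G(\eta,c)$ is minimized only at $\eta=-m(c^\top W)$. Thus every minimizer on $\mathbb R\times F_s$ has the form
$$
V_s=\big(-m(c_s^\top W),\,c_s\big),\qquad c_s\in\arg\min_{c\in F_s}M(c),\qquad M(c)=\min_\eta G(\eta,c). \tag{4}
$$

*Uniqueness.* Suppose $v=(\eta,c)$ and $v'=(\eta',c')$ are distinct minimizers. Then $c\ne c'$. Since $0\notin F_s$, the vectors $c$ and $c'$ are linearly independent. Also $G(v+v')=G(v)+G(v')$, so by continuity $v^\top\Gamma(r)$ and $v'^\top\Gamma(r)$ never have opposite signs.

By Blumenthal's law, almost surely $r^{-1/2}W(r)$ visits every rational ball at arbitrarily small $r$. Choose a ball on which $c^\top y>1$ and $c'^\top y<-1$. This produces opposite signs, a contradiction.

*Convergence.* For $\beta$ supported on $\mathcal A_s$, condition (C4) gives $\|\beta\|\le C\|v(\beta)\|$. The first coordinate of $v(\beta)$ then gives $1\le C\|v(\beta)\|$. Hence
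$$
\|\theta(\beta)\|\le C\|v(\beta)\|,\qquad \|v(\beta)\|\ge1/C. \tag{5}
$$
Let $G_n(v)=n^{-2}\sum_{t,t'\le n}|v^\top(x_t-x_{t'})|$. Then $G_n\to G$ uniformly on the unit sphere. By (3) and (5),
$$
n^{-1/2}\mathcal L(\beta)=G(v(\beta))\{1+o_p(1)\}
$$
uniformly over such $\beta$.

The set of values of $v(\beta)$ is an affine space. Every point of $\mathbb R\times F_s$ is a limit of points of these spaces, and every bounded sequence of such points has its limit points in $\mathbb R\times F_s$. Uniqueness therefore gives $v(\hat\beta^{(s)})\to V_s$ in probability. By (5), $\hat\beta^{(s)}=O_p(1)$. ∎

### S2 Proof of Theorem 1

**Lemma 1.** *Let $\beta_n=O_p(1)$ be a function of the pre-treatment data. Then*
$$
\hat\Delta_1(\beta_n)-\Delta_1=\sqrt n\,\|v(\beta_n)\|\,Z_n+O_p(n^{-1/2}),
$$
*where $Z_n$ has exact order one.*

*Proof.* Let $D_n$ be the post-treatment mean of $x_t$ minus its pre-treatment mean. Let $b_n=v(\beta_n)/\|v(\beta_n)\|$, or a fixed unit vector if $v(\beta_n)=0$. By (3), (C2) and (C3), the expansion holds with $Z_n=b_n^\top D_n$.

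Take a subsequence along which $b_n$ and the factor path converge jointly in law to $(b,\Gamma)$. By strong mixing, $(b,W|_{[0,1]})$ is independent of the increments of $W$ after time $1+\epsilon$, for every $\epsilon>0$. By continuity it is independent of the increments after time 1. Hence $D_n$ converges jointly to
$$
D=\Big(\frac{1+\phi^2}{2},\ W(1)-\int_0^1W+\zeta\Big),
$$
where $\zeta\sim\mathcal N(0,\phi^2I_d/3)$ is independent of $(b,W|_{[0,1]})$.

If the last $d$ coordinates of $b$ vanish, then $b^\top D=\pm(1+\phi^2)/2$. Otherwise $b^\top D$ is conditionally a nondegenerate normal variable. So every subsequential limit of $Z_n$ is finite and nonzero almost surely. ∎

Let $\langle\cdot,\cdot\rangle$ denote the pre-treatment sample covariance, and put $e^{(s)}=e(\tilde\beta^{(s)})$. Let $H(v)$ be the standard deviation of $v^\top\Gamma(r)$ for $r$ uniform on $[0,1]$. This is almost surely a norm. As in S1,
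$$
\langle e(\beta),e(\beta)\rangle=n\,H(v(\beta))^2\{1+o_p(1)\}
$$
uniformly over $\beta$ supported on $\mathcal A_s$. With (5), this shows that $\tilde\beta^{(s)}=O_p(1)$ and that $\langle e^{(s)},e^{(s)}\rangle$ has exact order $n$.

The normal equations give $\langle Y_1,e^{(s)}\rangle=\langle e^{(s)},e^{(s)}\rangle$. For $\beta_n=\sum_sw_s\tilde\beta^{(s)}$, it follows that
$$
\langle Y_1,e(\beta_n)\rangle\ge\min_s\langle e^{(s)},e^{(s)}\rangle .
$$
On the other hand, $\langle Y_1,x\rangle=O_p(n)$. Conditioning on the factors shows that $\langle Y_1,u\rangle=O_p(\sqrt n)$. So (3) gives
$$
\langle Y_1,e(\beta_n)\rangle\le\sqrt n\,\|v(\beta_n)\|\,O_p(n)+O_p(\sqrt n).
$$
Comparing the two bounds yields $1/\{\sqrt n\,\|v(\beta_n)\|\}=O_p(1)$. Lemma 1 completes the proof. ∎

### S3 Proof of Proposition 2

Throughout this section, $B$ is a nonzero multiple of a real Brownian motion and $|D|$ denotes area. The first lemma uses the Fourier method for occupation densities (Berman, 1969).

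**Lemma 2.** *Let $D\subseteq\Theta\cap\{r-q\le\ell\}$ be a Borel set, with $\ell\le1$. Almost surely, the image under $\sigma_B$ of Lebesgue measure on $D$ has a bounded continuous density $f_D$, and*
$$
\big(\mathbb E\|f_D\|_\infty^2\big)^{1/2}\le C|D|^{3/4}\ell^{1/2}.
$$

*Proof.* By scaling, take $B$ standard. Consider the variance of $\sigma_B(q,r)-\sigma_B(q',r')$. It is at least $2/\ell$ if the two time intervals are disjoint. It is at least $(|q-q'|+|r-r'|)/\ell^2$ if they meet. Hence $\hat f(\omega)=\int_De^{i\omega\sigma_B}$ satisfies
$$
\big(\mathbb E|\hat f(\omega)|^2\big)^{1/2}\le|D|e^{-\omega^2/(2\ell)}+\min\{|D|,\ 4|D|^{1/2}\ell^2\omega^{-2}\}.
$$
The right side integrates to $|D|\sqrt{2\pi\ell}+8|D|^{3/4}\ell$. Minkowski's inequality and Fourier inversion give the claim. ∎

We will use the following pigeonhole bound twice. Let $U,U'$ be i.i.d. with $\Pr(|U|\le L)\ge1/2$, where $L>0$. Cutting $[-L,L]$ into cells of length at most $\epsilon$ gives
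$$
\Pr(|U-U'|\le\epsilon)\ge\frac1{4\lceil2L/\epsilon\rceil}\ge c_L\min(\epsilon,1),\qquad c_L>0. \tag{6}
$$

**Lemma 3.** *Let $B^\circ(r)=B(r)-m(B)r$. Almost surely there is a finite atomless signed measure $\kappa$ on $[0,1]$, depending measurably on $B$, such that*
$$
\frac{d}{d\lambda}m(B+\lambda h)\Big|_{\lambda=0}=\int h\,d\kappa\qquad\text{for all }h\in C^1[0,1], \tag{7}
$$
$$
\int d\kappa=0,\qquad\int r\,d\kappa=1,\qquad\int B^\circ\,d\kappa=\int(B^\circ)^2\,d\kappa=0. \tag{8}
$$

*Proof.* Write $a=m(B)$ and $\sigma=\sigma_B$. We apply Lemma 2 to countably many sets at once. The resulting densities are continuous, so they may be evaluated at the random point $a$.

*Step 1: a measure on the level set.* Let $\nu_\epsilon$ be $(2\epsilon)^{-1}$ times Lebesgue measure on $\{|\sigma-a|\le\epsilon\}$. For every dyadic square $Q$, intersected with $\Theta$, we have $\nu_\epsilon(Q)\to f_Q(a)$ as $\epsilon\downarrow0$. Approximating continuous functions by dyadic step functions shows that $\nu_\epsilon$ converges weakly to a finite measure $\nu$ on $\bar\Theta$. Since
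$$
|B^\circ(r)-B^\circ(q)|=(r-q)|\sigma-a|, \tag{9}
$$
the measure $\nu$ is carried by $\{B^\circ(r)=B^\circ(q)\}$.

*Step 2: the marginals of $\nu$ have no atoms.* For a dyadic interval $I$ of length $2^{-k}$, let $D_I=\{(q,r)\in\Theta:q\in I\text{ or }r\in I\}$. Lemma 2 gives
$$
\mathbb E\sum_I\|f_{D_I}\|_\infty^2\le C2^{-k/2}.
$$
So $\max_I\|f_{D_I}\|_\infty\to0$ almost surely as $k\to\infty$. Each point of $[0,1]$ has a relatively open neighborhood covered by two such intervals. Its mass under either marginal is therefore at most $2\max_I\|f_{D_I}\|_\infty$, for every $k$.

*Step 3: $\int(r-q)\,d\nu>0$.* The function $B^\circ$ is bounded. By (6), there is a random $c_0>0$ such that, for all $\epsilon\le1$, the set
$$
\Theta_\epsilon=\{(q,r)\in\Theta:|B^\circ(r)-B^\circ(q)|\le\epsilon\}
$$
has area at least $c_0\epsilon$.

Let $J_k=\{2^{-k-1}<r-q\le2^{-k}\}$. By (9), $|\Theta_\epsilon\cap J_k|\le2^{k+2}\epsilon\|f_{J_k}\|_\infty$. Lemma 2 gives $\mathbb E\|f_{J_k}\|_\infty\le C2^{-5k/4}$, so $\sum_k2^k\|f_{J_k}\|_\infty<\infty$ almost surely. Hence there is a $k_0$, not depending on $\epsilon$, such that the bands with $k\ge k_0$ contribute at most $c_0\epsilon/2$ to the area of $\Theta_\epsilon$.

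On the rest of $\Theta_\epsilon$ we have $r-q>2^{-k_0}$ and $|\sigma-a|\le2^{k_0}\epsilon$. Thus
$$
\int(r-q)\,d\nu_{2^{k_0}\epsilon}\ge c_0\,2^{-2k_0-2}.
$$
Letting $\epsilon\downarrow0$ proves the claim.

*Step 4: the derivative.* Define $\kappa$ by
$$
\int h\,d\kappa=\frac{\int\{h(r)-h(q)\}\,d\nu}{\int(r-q)\,d\nu}.
$$
Steps 1–3 show that $\kappa$ is well defined and atomless and satisfies (8).

For continuous functions $\chi,\psi$ on $\bar\Theta$, we claim that
$$
\lim_{\lambda\to0}\frac1\lambda\int_\Theta\chi\,\big[1\{\sigma\le a+\lambda\psi\}-1\{\sigma\le a\}\big]=\int\chi\psi\,d\nu. \tag{10}
$$
For dyadic step functions the limit is $\sum_Q\chi_Q\psi_Qf_Q(a)$. Replacing $\chi$ and $\psi$ by step functions within $\delta$ of them changes the quotient by at most $C\delta f_\Theta(a)+o(1)$. Letting $\delta\to0$ proves (10).

For $h\in C^1$, the function $\sigma_h$ extends continuously to $\bar\Theta$. For $\mu\in\mathbb R$, let
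$$
\Psi(\lambda)=\int_\Theta(r-q)\,1\{\sigma+\lambda\sigma_h\le a+\lambda\mu\}.
$$
Then $\Psi(0)$ is half of the total weight. By (10),
$$
\Psi'(0)=\Big(\mu-\int h\,d\kappa\Big)\int(r-q)\,d\nu .
$$
So, for small $\lambda>0$, the median $m(B+\lambda h)$ is at most $a+\lambda\mu$ if $\mu>\int h\,d\kappa$. It is at least $a+\lambda\mu$ if $\mu<\int h\,d\kappa$. This gives the right derivative in (7). Replacing $h$ by $-h$ gives the left derivative. Finally, (7) shows that $\kappa$ is measurable. ∎

The next lemma is the main step. The last identity in (8) is what separates ranks from least squares. It reflects the invariance of ranks under monotone transformations of the residual.

**Lemma 4.** *Let $d\ge2$, and let $c_1,\dots,c_{d+1}\in\mathbb R^d$ be such that any $d$ of them are linearly independent. Almost surely, the vectors $(-m(c_i^\top W),c_i)$, $i=1,\dots,d+1$, are linearly independent.*

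*Proof.* We use a standard fact about Wiener measure (compare Bouleau and Hirsch, 1991):

> (∗) Let $h$ be a nonzero polynomial with $h(0)=0$, and let $b\in\mathbb R^d\setminus\{0\}$. A Borel set of paths that meets every line in direction $bh$ in a countable set has probability zero.

Indeed, $W=W'+Z\,bh$, where $Z$ is a nondegenerate normal variable independent of $W'$.

The $c_i$ satisfy one linear relation, and all its coefficients are nonzero. By homogeneity of $m$, we may rescale so that $\sum_ic_i=0$. Put $B_i=c_i^\top W$, with measures $\kappa_i$ from Lemma 3. We must show that $\Phi(W)=\sum_im(B_i)$ is almost surely nonzero.

Choose $b$ with $c_1^\top b=1$ and $c_i^\top b=0$ for $i\ge3$. Then $c_2^\top b=-1$. By (7), the derivative of $\Phi$ in direction $bh$ is $\int h\,d(\kappa_1-\kappa_2)$. Zeros of $\Phi$ at which this derivative is nonzero are isolated on their line, so (∗) applies to them.

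Take $h(r)=r^k$ for $k\ge1$, and recall that both measures have total mass zero. We conclude that $\kappa_1=\kappa_2$ almost surely on $\{\Phi=0\}$.

Now define a quadratic form that depends only on $B_1$:
$$
\mathcal Q(h)=\int\Big\{h(r)-r\int h\,d\kappa_1\Big\}^2\,d\kappa_1(r).
$$
If $\kappa_1=\kappa_2$, then (8) for $B_2$ gives first $m(B_2)=\int B_2\,d\kappa_1$ and then $\mathcal Q(B_2)=0$. It remains to show that $\Pr\{\mathcal Q(B_2)=0\}=0$.

The form $\mathcal Q$ is continuous on $L^2(|\kappa_1|)$, and it is not identically zero. To see this, note that $\kappa_1$ is nonzero, atomless and of total mass zero. Its positive set therefore contains disjoint sets $A,A'$ of equal positive measure, and $\mathcal Q(1_A-1_{A'})=2\kappa_1(A)>0$. Rational polynomials vanishing at 0 are dense in $L^2(|\kappa_1|)$. So $\mathcal Q(h)\ne0$ for at least one of these countably many polynomials.

Since $d\ge2$, there is $b'$ with $c_1^\top b'=0$ and $c_2^\top b'=1$. Moving $W$ in direction $b'h$ leaves $\mathcal Q$ unchanged. Along this line, $\mathcal Q(B_2+\lambda h)$ is quadratic in $\lambda$ with leading coefficient $\mathcal Q(h)$. By (∗),
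$$
\Pr\{\mathcal Q(B_2)=0,\ \mathcal Q(h)\ne0\}=0 .
$$
A union over $h$ finishes the proof. ∎

The vectors $c_s$ in (4) depend on $W$, so one more lemma is needed.

**Lemma 5.** *For almost every $W$ the following holds. If $(z_j)_{j\in\mathcal A_s}$ has an absolutely continuous law and $p_s\le d$, then $c_s$ has an absolutely continuous law.*

*Proof.* We first show that $\nabla M$ is locally Lipschitz away from zero. Fix a compact set $\mathcal K\subset\{(\eta,c):c\ne0\}$, and put $\chi_v(\omega)=\int_0^1e^{i\omega v^\top\Gamma(r)}dr$. For $v=(\eta,c)$, Itô's formula gives
$$
\big(i\omega\eta-\omega^2\|c\|^2/2\big)\chi_v(\omega)=e^{i\omega v^\top\Gamma(1)}-1-i\omega\int_0^1e^{i\omega v^\top\Gamma}\,c^\top dW .
$$
By the Burkholder–Davis–Gundy inequality, $\|\chi_v(\omega)\|_{L^{8K}}\le C/|\omega|$ for $|\omega|\ge1$, uniformly on $\mathcal K$.

As a function of $v$, $\chi_v(\omega)$ is Lipschitz with constant $|\omega|\sup_{r\le1}\|\Gamma(r)\|$. A net of mesh $\omega^{-2}$ in $\mathcal K$ has at most $C|\omega|^{2K}$ points. Hence
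$$
\mathbb E\sup_{v\in\mathcal K}|\chi_v(\omega)|^2\le C|\omega|^{-3/2}.
$$
For independent uniform $q,r$, the variable $v^\top\{\Gamma(r)-\Gamma(q)\}$ has characteristic function $|\chi_v|^2$. Almost surely, its density is therefore bounded uniformly over $v\in\mathcal K$.

Since $|a+b|+|a-b|-2|a|=2(|b|-|a|)_+$, it follows that
$$
G(v+h)+G(v-h)-2G(v)\le C_W\|h\|^2,\qquad v\in\mathcal K,
$$
with $C_W$ finite and random. Exhaust $\{c\ne0\}$ by countably many such sets, and apply the bound at $v=(-m(c^\top W),c)$. Locally on $\mathbb R^d\setminus\{0\}$ we obtain
$$
0\le M(c+h)+M(c-h)-2M(c)\le C_W\|h\|^2 .
$$
A function that is both convex and semiconcave in this sense has a locally Lipschitz gradient (Cannarsa and Sinestrari, 2004, Section 3.3). The gradient is nonzero, because $c^\top\nabla M(c)=M(c)>0$.

Write $p=p_s$. If $c_s=c$, then $z_j=c+y_j$ with $y_j\perp\nabla M(c)$. Since $c\in F_s$, one of the $y_j$ is a linear combination of the other $p-1$.

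On a region where a given coordinate of $\nabla M$ is nonzero, such tuples are parametrized in a locally Lipschitz way by $c$ and by further real parameters. There are $(p-1)(d-1)+(p-1)=(p-1)d$ of these. So, for a null set $A\subset\mathbb R^d$, the tuples with $c_s\in A$ lie in countably many Lipschitz images of subsets of $A\times\mathbb R^{(p-1)d}$. These images are null in $\mathbb R^{pd}$. ∎

We can now prove Proposition 2. By Lemma 4 and Fubini's theorem, for almost every $W$, the tuples $(c_1,\dots,c_K)$ that give dependent vectors $(-m(c_i^\top W),c_i)$ form a null set.

Give the $z_j$ independent standard normal laws, independent of $W$. Conditionally on $W$, the $c_s$ are independent, because the groups are disjoint. They are absolutely continuous by Lemma 5. Any $K$ of them therefore avoid the null set almost surely. If $S<K$, first append independent normal vectors. A second application of Fubini's theorem completes the proof. ∎

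### S4 Proof of Theorem 2

Define
$$
\Lambda(\gamma,\theta)=n^{-2}\sum_{t,t'\le n}\big|\gamma^\top(x_t-x_{t'})+\theta^\top(u_t-u_{t'})\big|,
$$
so that $\mathcal L(\beta)=\Lambda(\sqrt n\,v(\beta),\theta(\beta))$.

**Lemma 6.** *Fix $R<\infty$. There are $\rho_n\ge0$ and $R_n$, with $1/\rho_n=O_p(1)$ and $R_n=O_p(1)$, such that for all $\gamma$ and all $\|\theta\|\le R$,*
$$
\Lambda(\gamma,\theta)-\Lambda(0,\theta)\ge\|\gamma\|\big\{\rho_n\min(\|\gamma\|,1)-R_nn^{-1/2}\big\}.
$$

*Proof.* Condition on the factors. Let $P_n$ be the empirical law of $(x_t,u_t)$ for $t\le n$, and let $\bar P_n$ be its conditional expectation. The left side equals
$$
\int_0^1(P_n\otimes P_n)\Big[\gamma^\top(x-x')\operatorname{sign}\{\lambda\gamma^\top(x-x')+\theta^\top(u-u')\}\Big]d\lambda .
$$
With one argument fixed, the sign is a difference of indicators of open half-spaces of $\mathbb R^{K+N}$. These half-spaces form a Vapnik–Chervonenkis class. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Chapters 2.2, 2.3 and 2.6) give
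$$
\mathbb E\sup_A\big\|(P_n-\bar P_n)\{(1,x)1_A\}\big\|\le C\big(1+\max_{t\le n}\|x_t\|\big)n^{-1/2},
$$
where $A$ ranges over the half-spaces. This bound needs only independence across $t$.

Replace the two copies of $P_n$ by $\bar P_n$, one at a time. The total error is $\|\gamma\|O_p(n^{-1/2})$, uniformly in $\gamma$ and $\theta$.

What remains is $n^{-2}\sum_{t,t'}\psi\{\gamma^\top(x_t-x_{t'})\}$, where, for the symmetric variable $U=\theta^\top(u_1-u_2)$,
$$
\psi(a)=\mathbb E|a+U|-\mathbb E|U|=\int_0^{|a|}\Pr(|U|\le\epsilon)\,d\epsilon .
$$
By (6), $\psi(a)\ge c\,a^2/\max(1,|a|)$, with $c>0$ uniform over $\|\theta\|\le R$.

Let $L_n=1+2\max_{t\le n}\|x_t\|$. By the Cauchy–Schwarz inequality, the remaining sum is at least
$$
\frac{c\,G_n(\gamma)^2}{L_n\max(1,\|\gamma\|)} .
$$
Since $G_n$ converges to a norm, the lemma follows. ∎

Let $E=\{0\in\operatorname{conv}\{V_s\}\}$. Almost surely on $E$, the origin is an interior point of the hull. Otherwise some hyperplane through the origin would support the hull. By Proposition 2, the $V_s$ in that hyperplane are linearly independent, so the origin cannot be a convex combination of them.

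Put $\hat v_s=v(\hat\beta^{(s)})$, $\hat v=v(\hat\beta)$, $\hat\gamma=\sqrt n\,\hat v$ and $\hat\theta=\theta(\hat\beta)$.

*On $E$.* By Proposition 1, there is a random $\delta>0$ such that, outside an event of vanishing probability, $\operatorname{conv}\{\hat v_s\}$ contains the ball of radius $\delta$ about zero.

If $\hat v\ne0$, choose $w'\in\mathcal W$ with $\sum_sw'_s\hat v_s=-\delta\hat v/\|\hat v\|$. Set
$$
w''=(1-\lambda)\hat w+\lambda w',\qquad\lambda=\frac{\|\hat v\|}{\delta+\|\hat v\|}.
$$
If $\hat v=0$, set $w''=\hat w$. In both cases $\sum_sw''_s\hat v_s=0$. The corresponding vector $\theta''$ satisfies $\|\theta''-\hat\theta\|\le O_p(1)\|\hat v\|$.

Since $\hat w$ minimizes the loss,
$$
\mathcal L(\hat\beta)=\Lambda(\hat\gamma,\hat\theta)\le\Lambda(0,\theta'')\le\Lambda(0,\hat\theta)+O_p(n^{-1/2})\|\hat\gamma\| .
$$
The first inequality gives $\mathcal L(\hat\beta)=O_p(1)$. Since $\hat\theta=O_p(1)$, Lemma 6 gives $\min(\|\hat\gamma\|,1)=O_p(n^{-1/2})$, and so $\hat\gamma=O_p(n^{-1/2})$. Lemma 1 and (3) now yield both assertions of part 2 on $E$.

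*Off $E$.* Here $\operatorname{conv}\{V_s\}$ is at a positive distance from zero, so $\|\hat v\|$ has exact order one. Consequently $\mathcal L(\hat\beta)=\sqrt n\,G_n(\hat v)+O_p(1)$ has exact order $\sqrt n$. By Lemma 1, so does $\hat\Delta_1(\hat\beta)-\Delta_1$.

The two orders of $\mathcal L(\hat\beta)$ show that the symmetric difference of $\mathcal E$ and $E$ has probability tending to zero. All three parts follow. ∎

### S5 Proofs of Theorem 3 and Corollary 1

By Theorem 2 and dominated convergence, $\Pr(\mathcal E)\to\Pr(E)$, where the probability now also averages over the loadings.

We use Wendel's (1962) count. Suppose that any $\min(S,K)$ of $S$ given vectors in $\mathbb R^K$ are linearly independent. Then exactly $2\sum_{k=0}^{K-1}\binom{S-1}{k}$ of the $2^S$ choices of signs place the signed vectors in an open half-space bounded by a hyperplane through zero. These are the choices for which the convex hull misses zero.

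*Part 1.* Replacing $z_j$ by $-z_j$ for all $j\in\mathcal A_s$ replaces $V_s$ by $-V_s$ and leaves the other vectors unchanged. So the joint law of the $V_s$ is invariant under sign changes. Proposition 2 and Wendel's count give (2).

*Part 2.* Write $\varphi$ as a mixture that gives weight $\alpha$ to a symmetric density. Let $L$ count the groups whose loadings are all drawn from that component. Then $L$ stochastically dominates $\mathrm{Bin}(S,\alpha^d)$.

Condition on the mixture labels and apply part 1 to these $L$ groups. For $L\ge1$,
$$
\Pr(E^c\mid L)\le\Pr\{\mathrm{Bin}(L-1,1/2)\le K-1\}\le\Pr\{\mathrm{Bin}(L,1/2)\le K\}.
$$
The final bound is trivial for $L=0$. Averaging over $L$ proves the claim. ∎

*Corollary 1.* Fix the loadings. Let $\pi_k(\|z_j\|)$ be the probability that the lag-$k$ differences of $Y_{1t}(0)$ and $Y_{jt}$ have opposite signs. Both differences are normal with mean $k$ and variance $O(k)$, so $\sum_k\pi_k<\infty$.

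Apply the ergodic theorem at each lag, and bound the large lags in expectation. The number of discordant pairs is then $n\sum_k\pi_k(\|z_j\|)+o_p(n)$. In particular, every control passes Kendall's test with probability tending to one.

Given $\tau_{t+k}-\tau_t=y\ne0$, the two differences are independent normal variables with mean $y$. Their variances are $2\sigma_u^2$ and $2\sigma_u^2+k\|z_j\|^2$. Let $P_1,P_2<1/2$ be the probabilities that their signs differ from that of $y$. The probability of discordance is $P_1+(1-2P_1)P_2$, which is strictly increasing in $\|z_j\|$.

The norms $\|z_j\|$ are almost surely distinct. So, with probability tending to one, the Kendall ordering is the ordering by $\|z_j\|$. That ordering is unchanged by sign changes of the $z_j$. Theorem 2 and the argument for part 1 therefore apply conditionally on it. ∎
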